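# How Many Dimensions Does a Stable Positional Encoding Need? Sharp Thresholds for Sign Flips and O(p)

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional encoding (PE) gives each node of a graph a vector in $\mathbb R^p$, so that distances between vectors represent distances in the graph. Graph neural networks (GNN) read these vectors as they are, up to the signs of the coordinates, or up to the orthogonal group $\mathrm O(p)$. We determine what each choice costs in dimension. Suppose that a PE must be stable and must have bounded distortion on all weighted graphs with $N\ge5$ labelled nodes. The least possible dimension is exactly $N-1$ with no symmetry and exactly $\lceil N/2\rceil$ up to signs. Up to $\mathrm O(p)$ it is $\lfloor s\rfloor$ or $\lceil s\rceil$, where $s(s+1)/2=N-1$, so it is $\sqrt{2N}+O(1)$. The lower bounds hold for every continuous encoding, spectral or learned, and for any finite distortion. The matching encodings need no eigengap.

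## 1 Introduction

GNNs that predict over sets of nodes, as in link prediction, need to know where the nodes lie relative to each other. Distance encoding (Li et al., 2020) supplies this information, but it must be recomputed for every queried set. PE is the economical substitute: one stores a short vector $Z_u$ per node and uses $\|Z_u-Z_v\|$ in place of the graph distance.

Such vectors are rarely unique. Dwivedi & Bresson (2020) and Kreuzer et al. (2021) treat the sign of each coordinate as arbitrary. Wang et al. (2022) treat the whole orthonormal frame as arbitrary, and build an $\mathrm O(p)$-equivariant layer called PEG. Their argument for the larger group concerns Laplacian eigenmaps. Up to signs, the sensitivity of an eigenmap depends on each of the first $p$ eigengaps. Up to $\mathrm O(p)$, it depends only on the last.

This leaves open whether the advantage belongs to the group or only to eigenvectors. A better designed encoding might be stable with no symmetry at all. We therefore ask: *for each group, what is the least dimension in which any PE can be stable and still represent distances?* If stability is not required, $O(\log N)$ dimensions give distortion $O(\log N)$ (Bourgain, 1985; Johnson & Lindenstrauss, 1984), and the group plays no role.

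In this work, we show that the answer is $N-1$ with no symmetry, $\lceil N/2\rceil$ for signs, and $\sqrt{2N}+O(1)$ for $\mathrm O(p)$. Sign flips save a factor of two, while the orthogonal group saves a square root.

*The key observation is that two distant clusters can exchange their members one node at a time, until the graph is back where it started and the clusters have traded roles.* A stable PE must keep the clusters apart along all such motions at once, which leads to obstructions of Borsuk–Ulam type. Conversely, we show that dividing by the group makes the space of admissible projections highly connected, so that a projection can be chosen stably for every graph.

### 1.1 Other related works

Lim et al. (2023) design sign- and basis-invariant networks. Huang et al. (2024) obtain stability from a soft partition of the spectrum, with an eigengap term unless all eigenvectors are used. The fixed-dimensional encoding of Zhang et al. (2026) is continuous under a spectral gap condition. These works analyze particular constructions. Yan et al. (2026) give counting bounds for identifying nodes from hybrid distance and spectral encodings.

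The closest impossibility result that we know is due to Dym et al. (2024), who rule out continuous canonicalization of point clouds under $\mathrm O(d)$. A canonicalization must return a congruent copy of its input, whereas we allow any finite distortion and ask for the least dimension. Landweber et al. (2015) and Lui et al. (2018) study a single continuous map of the ambient space. In our setting the embedding may adapt to the input.

The number $p(p+1)/2$ is familiar from the rank bound of Barvinok (1995) and Pataki (1998) for a single semidefinite program. Here it bounds the dimension of a family of inputs.

## 2 Notations and Preliminaries

**Definition 2.1 (Graph).** A graph is a connected, undirected, weighted graph on $[N]=\{1,\dots,N\}$, identified with its adjacency matrix $A$. An edge $uv$ has length $1/A_{uv}$, and $d_A$ is the shortest path distance.

**Definition 2.2 (PE and $G$-matching).** A PE is any map $A\mapsto Z(A)\in\mathbb R^{N\times p}$, whose rows we denote by $Z_u$. For a closed subgroup $G\subseteq\mathrm O(p)$, let
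$$\eta_G(Z,Z')=\min_{Q\in G}\|Z-Z'Q\|_{\mathrm F}.$$

The main cases are the trivial group $\{I\}$, the group $\mathrm{SN}(p)$ of diagonal sign matrices, and $\mathrm O(p)$. The last gives the distance $\eta$ of Wang et al. (2022). The block-diagonal group $\mathrm O(b)^r$, with $p=rb$, equals $\mathrm{SN}(p)$ when $b=1$ and $\mathrm O(p)$ when $r=1$.

A nonempty space is *$k$-connected* if every map into it from a sphere of dimension at most $k$ is null-homotopic. We use the following result, whose case $\mathbb Z_2$ contains the Borsuk–Ulam theorem.

**Lemma 2.3 (Dold, 1983).** Let a nontrivial finite group act freely and simplicially on a $k$-connected finite complex $E$, and freely and orthogonally on the sphere $S^n$. If a continuous equivariant map $E\to S^n$ exists, then $n\ge k+1$.

## 3 The Dimension of Stable Positional Encoding

### 3.1 Our Goal: Encodings That Are Both Stable and Faithful

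**Definition 3.1 (Stability).** A PE is *$G$-continuous* if $A_n\to A$ implies $\eta_G(Z(A_n),Z(A))\to0$. It is *$G$-stable* if there is a constant $C$ such that, for all $\epsilon\in[0,1]$,
$$e^{-\epsilon}d_A\le d_{A'}\le e^{\epsilon}d_A\quad\Longrightarrow\quad\eta_G(Z(A),Z(A'))\le C\epsilon\,\mathrm{diam}(d_A).\tag{1}$$

The distance $d_A$ is locally Lipschitz in $A$. Hence a $G$-stable PE is locally Lipschitz at every graph, whatever its spectrum. Unlike Wang et al. (2022), we compare graphs under a fixed labelling. Relabelling is treated in Sec. 3.4.

**Definition 3.2 (Faithfulness).** A PE is *faithful* if there is a constant $D$, its distortion, such that every graph $A$ has a scale $t>0$ with
$$t\,d_A(u,v)\le\|Z_u-Z_v\|\le Dt\,d_A(u,v)\quad\text{for all }u,v.$$
It *resolves scales* if its rows are always distinct and there is a constant $K\ge1$ such that, on every graph,
$$d_A(u',v')\ge K\,d_A(u,v)\quad\Longrightarrow\quad\|Z_{u'}-Z_{v'}\|\ge10\,\|Z_u-Z_v\|.\tag{2}$$

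The constants $C,D,K$ may depend on $N$ but not on the graph. A faithful PE resolves scales, with $K=10D$.

**Theorem 3.3.** Let $N\ge5$ and $s_N=(\sqrt{8N-7}-1)/2$. The least dimension of a faithful $G$-stable PE is

1. $N-1$ for $G=\{I\}$;
2. $\lceil N/2\rceil$ for $G=\mathrm{SN}(p)$;
3. $\lfloor s_N\rfloor$ or $\lceil s_N\rceil$ for $G=\mathrm O(p)$, and hence exactly $s_N$ when $N-1$ is a triangular number.

The same holds if "faithful" is weakened to "resolves scales" and "stable" to "continuous".

### 3.2 Lower Bounds from Clusters That Exchange Their Members

For points $y_1,\dots,y_N$ in a Euclidean space, let $A(y)$ be the complete graph with edge lengths $1+\|y_u-y_v\|$. By the triangle inequality, these lengths are also its distances. The graph is unchanged when $y$ is rotated or reflected. A *cluster* is a nonempty set of nodes on which $y$ is constant.

**Lemma 3.4.** Let the PE resolve scales, and let $Z=Z(A(y))$. Let $S,T$ be clusters whose positions are at least $K$ apart. If $m$ is a convex combination of $(Z_u)_{u\in S}$ and $m'$ is one of $(Z_v)_{v\in T}$, then for all $u\in S$ and $v\in T$,
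$$0<0.8\,\|Z_u-Z_v\|\le\|m-m'\|\le1.2\,\|Z_u-Z_v\|.$$

Thus $m-m'$ is a nonzero vector that can be followed continuously while nodes migrate between the clusters. It changes sign when the clusters trade roles.

**Theorem 3.5.** Consider a $G$-continuous PE that resolves scales.

1. If $G=\{I\}$, then $p\ge N-1$.
2. If $G=\mathrm{SN}(p)$, then $p\ge N/2$.
3. If $G=\mathrm O(p)$, then $p\ge k$ whenever $k(k+1)/2\le N-1$. Here it suffices that all distances $\|Z_u-Z_v\|$ are continuous in $A$.

Part 1 uses one pair of clusters. A sign flip can absorb the exchange of two clusters, so part 2 rotates three. Part 3 uses $k$ pairs and finds a graph on which their difference vectors are mutually orthogonal.

All edge lengths in these proofs lie in $[1,7K^2]$. For constant distortion, the hard graphs therefore have weights within a constant factor of each other.

### 3.3 Stable Encodings That Attain the Bounds

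We first replace the graph distance by its single-linkage ultrametric, which is well known to be stable (Carlsson & Mémoli, 2010). Up to scale, ultrametrics have only $N-2$ parameters. Each one embeds into $\mathbb R^N$, and it remains to choose a projection that annihilates none of the difference vectors.

Let $\mathcal P_b(n)$ be the set of positive semidefinite (PSD) $n\times n$ matrices of rank at most $b$. A linear map $\mathbb R^n\to\mathbb R^{rb}$, taken up to $\mathrm O(b)^r$, is the same thing as an element of $\mathcal P_b(n)^r$. Set
$$c=\frac{rb(b+3)}2-b-1.$$

**Lemma 3.6.** Let $rb\ge3$, and let $L$ be a nonempty finite set of nonzero vectors in $\mathbb R^n$. Then
$$U(L)=\{(B_1,\dots,B_r)\in\mathcal P_b(n)^r:\ (B_1v,\dots,B_rv)\ne0\text{ for all }v\in L\}$$
is $(c-1)$-connected.

This is where the group helps. Before dividing by it, the space of such linear maps is only $(p-2)$-connected. Signs raise this to $2p-3$, and $\mathrm O(p)$ raises it to $p(p+1)/2-2$.

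The next lemma turns connectivity into a continuous choice. It is a finite-dimensional form of the selection theorem of Uspenskij (1998), and we include a proof along the same lines.

**Lemma 3.7.** Let $X$ be a compact polyhedron of dimension at most $m$, let $Y$ be a metric space, and let $\mathcal U\subseteq X\times Y$ be open. Suppose that every fibre $U_x=\{y:(x,y)\in\mathcal U\}$ is $(m-1)$-connected. Then there is a continuous $f:X\to Y$ with $f(x)\in U_x$ for all $x$.

**Theorem 3.8.** Let $p=rb\ge3$ and $b<N$. A faithful $\mathrm O(b)^r$-stable PE exists whenever
$$N\le\frac{p(b+3)}2-b+1.\tag{3}$$
It depends on the graph only through $d_A$, and it has the same properties as a function on all metrics on $[N]$.

For $b=1$, Eq. 3 reads $N\le2p$. For $b=p$, it reads $N-1\le p(p+1)/2$. Both $\lceil N/2\rceil$ and $\lceil s_N\rceil$ are at least 3 when $N\ge5$. For the trivial group, the anchor distances $Z_u=(d_A(u,w))_{w<N}$ are stable and have distortion at most $\sqrt{N-1}$. Together with Theorem 3.5, this proves Theorem 3.3.

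### 3.4 Generalized to Other Distances and to Relabelled Graphs

**Resistance and commute-time distances.** The effective resistance satisfies $d_A/N^2\le R_A\le d_A$. The upper bound is Rayleigh monotonicity. For the lower bound, the potential $\min\{d_A(u,\cdot),d_A(u,v)\}$ differs by $d_A(u,v)$ between $u$ and $v$, and has energy at most $d_A(u,v)$ on each edge. So a PE that is faithful to $R_A$ or to $\sqrt{R_A}$ resolves scales. Both are metrics, and both are continuous in $A$. Theorem 3.3 therefore holds with either one in place of $d_A$.

**The PEG layer.** PEG reads the PE through the edge weights $\phi(\|Z_u-Z_v\|)$. If $\phi$ is $\ell_\phi$-Lipschitz, each weight changes by at most $\sqrt2\,\ell_\phi\,\eta_{\mathrm O(p)}(Z,Z')$. In dimension $\lceil s_N\rceil$, these weights can thus be locally Lipschitz at every graph while the PE is faithful. Below $\lfloor s_N\rfloor$, every faithful PE makes one of the inputs to $\phi$ jump at some complete weighted graph.

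**Permutation equivariance.** If a faithful PE is exactly permutation equivariant up to $\mathrm O(p)$, it maps the unweighted complete graph to a regular simplex. This forces $p\ge N-1$, with or without stability. In lower dimension one can still have equivariance in distribution. Draw a uniform permutation matrix $P$ and put $Z^P(A)=P^TZ(PAP^T)$. For any permutation matrix $P_0$,
$$Z^P(P_0AP_0^T)=P_0Z^{PP_0}(A),$$
and $PP_0$ is again uniform. The constants $C$ and $D$ hold for every draw of $P$.

The lower bounds likewise apply to each seed of a randomized PE. A random projection of the anchor distances may succeed on any given graph with high probability. But if $p<N-1$, every fixed projection has unbounded distortion over the set of all graphs.

## 4 The Thresholds at Benchmark Sizes

The table evaluates Theorem 3.3 at the node counts of three datasets used by Wang et al. (2022). These are worst-case dimensions over all weighted graphs of each size. They are not measurements on the datasets.

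| Nodes | No symmetry | $\mathrm{SN}(p)$ | $\mathrm O(p)$ |
|---|---|---|---|
| 2,708 (Cora) | 2,707 | 1,354 | 73 or 74 |
| 3,327 (Citeseer) | 3,326 | 1,664 | 81 or 82 |
| 19,717 (Pubmed) | 19,716 | 9,859 | 198 or 199 |

Their experiments use $p=128$. That dimension supports at most 129 nodes with no symmetry and 256 nodes with signs. With $\mathrm O(p)$ it supports 8,257 nodes, and cannot support 8,386.

## 5 Conclusion

We determined the dimension that a stable and faithful PE needs: exactly for no symmetry and for sign flips, and to within one for $\mathrm O(p)$. The advantage of $\mathrm O(p)$ over sign flips persists however the encoding is designed.

Three limitations remain. We do not decide between $\lfloor s_N\rfloor$ and $\lceil s_N\rceil$ when they differ. Theorem 3.8 is an existence result, whose constants $C$ and $D$ come from compactness and are not estimated. Finally, the lower bounds use continuously varying edge weights, so they make no claim about unweighted graphs alone.

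## A Proof of Lemma 3.4

Distinct nodes of one cluster are at graph distance 1, while $d_{A(y)}(u,v)\ge K$. By Eq. 2, every row indexed by $S$ lies within $\|Z_u-Z_v\|/10$ of $Z_u$, and hence so does $m$. Likewise $m'$ lies within this distance of $Z_v$. The claim follows from the triangle inequality and $Z_u\ne Z_v$. ∎

## B Proof of Theorem 3.5

We follow the configuration space and test map method (Matoušek, 2003).

For a node set $V$ with $|V|\ge2$, let
$$\Sigma_V=\{x\in\mathbb R^V:\ \max_u x_u=1,\ \min_u x_u=-1\}.$$
Subtracting the mean and normalizing is an odd homeomorphism from $\Sigma_V$ onto $S^{|V|-2}$.

Let $\alpha(x)\in\mathbb R^N$ be the probability vector proportional to $\max\{x_u-\frac12,0\}$ on $V$ and zero elsewhere. Put $a(x)=\alpha(x)-\alpha(-x)$, which is continuous and odd. Let $\theta(t)=\max\{-\frac12,\min\{\frac12,t\}\}$. Then $\theta(x_u)=\frac12$ on the support of $\alpha(x)$, and $\theta(x_u)=-\frac12$ on the support of $\alpha(-x)$.

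### B.1 No symmetry

For $x\in\Sigma_{[N]}$, put $y_u=K\theta(x_u)\in\mathbb R$. The points $x$ and $-x$ give the same graph, so
$$f(x)=Z(A(y))^Ta(x)\in\mathbb R^p$$
is continuous and odd. By Lemma 3.4 it never vanishes. The Borsuk–Ulam theorem gives $p-1\ge N-2$. ∎

### B.2 Sign flips

Let $\omega=e^{2\pi i/3}$, and read indices $j$ modulo 3. Call the ray $\omega^j[0,\infty)\subset\mathbb C$ *leg $j$*. Define
$$E=\{x\in\mathbb C^N:\text{ each }x_u\text{ lies on a leg, and }\max_u|x_u|=1\}.$$
By radial rescaling, $E$ is the join of $N$ three-point sets, so it is $(N-2)$-connected. Multiplication by $\omega$ gives a free action of $\mathbb Z_3$. We construct a continuous map
$$\Phi:E\to\mathbb C^p\setminus\{0\}\quad\text{with}\quad\Phi(\omega x)=\omega^2\Phi(x).$$
Lemma 2.3 then gives $2p-1\ge N-1$.

Let $h_j(x)$ be the largest $|x_u|$ on leg $j$, or 0 if that leg is empty. Put $\mu=\min_jh_j$. Since $\max_jh_j=1$, the sum $\zeta=\sum_jh_j\omega^{2j}$ vanishes only when $\mu=1$. For $\mu<1$, put $\xi=\zeta/|\zeta|$. These functions are continuous, and $\xi(\omega x)=\omega^2\xi(x)$.

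**A sign-invariant shape.** Suppose that $\mu(x)>0$, and take leg lengths $\ell\in[K,3K^2]^3$. For $x_u$ on leg $j$, set
$$y_u=\ell_j\,\omega^j\min\{1,\,2|x_u|/h_j\}.$$
Let $m_j\in\mathbb R^p$ be the average of the rows of $Z(A(y))$ over the nodes on leg $j$, with weights proportional to $\max\{|x_u|-h_j/2,0\}$. The nodes with positive weight form a cluster at $\ell_j\omega^j$. By Lemma 3.4, the points $m_0,m_1,m_2$ are distinct.

Put $w=\sum_j\omega^jm_j\in\mathbb C^p$. The imaginary part of $\omega^{-j}w$ is $\frac{\sqrt3}2(m_{j+1}-m_{j+2})\ne0$. In particular $w\ne0$, and we may define
$$q(x,\ell)=(w_1^2,\dots,w_p^2)/\|w\|^2.$$
This vector has $\ell_1$-norm 1. It is unchanged when columns of $Z$ change sign, so it is continuous in $(x,\ell)$. It has two further properties, where $\mathbf 1$ is the all-one vector.

(a) *We have $q\ne\omega^{2j}\mathbf 1/p$ for each $j$.* Otherwise $\omega^{-j}w$ would be real.

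(b) *If $\ell=(3K^2,K,K)$, then $\mathrm{Re}\sum_iq_i>0$.* The graph distance between clusters 1 and 2 is at most $3K$, and that between clusters 0 and 1 is at least $3K^2$. Write $g=m_0-m_1$ and $e=m_2-m_1$. Eq. 2 and Lemma 3.4 give $\|e\|\le0.15\|g\|$. Since $w=g+\omega^2e$,
$$\mathrm{Re}\sum_iw_i^2\ge\|g\|^2-2\|g\|\|e\|-\|e\|^2>0.$$

**Choosing the leg lengths.** The set $\{\mu=\frac12\}\times[K,3K^2]^3$ is compact. By (a), there is $\tau>0$ such that, on this set, $q\ne z\mathbf 1/p$ for every unit complex number $z$ within $\tau$ of a cube root of unity.

Choose a continuous $\chi:S^1\to[0,1]$ such that

- $\chi(z)=0$ if $\mathrm{Re}\,z\ge-\frac12$;
- $\chi(z)=1$ if $\mathrm{Re}\,z<-\frac12$ and $z$ is at least $\tau$ from every cube root of unity.

Define
$$\ell_j(x)=K+(3K^2-K)\min\{1,2-2\mu\}\,\chi(\omega^{-2j}\xi),$$
$$\Phi(x)=\mu\,q(x,\ell(x))-(1-\mu)\,\xi\,\mathbf 1/p.$$
Both $q$ and $\xi$ are bounded, and wherever one is undefined its coefficient vanishes. So $\ell$ and $\Phi$ are continuous on $E$.

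We have $h_{j+1}(\omega x)=h_j(x)$ and $\ell_{j+1}(\omega x)=\ell_j(x)$. Replacing $x$ by $\omega x$ therefore rotates $y$ and leaves the graph unchanged. It multiplies $w$ by $\omega$, and hence $\Phi$ by $\omega^2$.

**The map has no zero.** Suppose that $\Phi(x)=0$. Comparing $\ell_1$-norms gives $\mu=\frac12$, so $q=\xi\mathbf 1/p$. By the choice of $\tau$, the number $\xi$ is at least $\tau$ from every cube root of unity. After multiplying $x$ by a power of $\omega$, we may assume that $\mathrm{Re}\,\xi<-\frac12$. Then $\ell(x)=(3K^2,K,K)$, and (b) gives $\mathrm{Re}\,\xi=\mathrm{Re}\sum_iq_i>0$. This is a contradiction. ∎

### B.3 The orthogonal group

Since $N\ge1+k(k+1)/2$, we can choose node sets $V_1,\dots,V_k$ with $|V_i|=i+1$ that share one node $o$ and are otherwise disjoint. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For $x^i\in\Sigma_{V_i}\cong S^{i-1}$, put
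$$y_u=K\big(\theta(x^i_u)-\theta(x^i_o)\big)e_i\qquad(u\in V_i).$$
This gives $y_o=0$ for every $i$. Place any remaining nodes at 0. Replacing $x^i$ by $-x^i$ reflects one coordinate and leaves the graph unchanged.

Let $Z=Z(A(y))$ and $f_i=Z^Ta(x^i)$. By Lemma 3.4, each $f_i$ is nonzero. The entries of $a(x^i)$ sum to zero, so for $i<j$,
$$\langle f_i,f_j\rangle=-\frac12\sum_{u,v}a(x^i)_u\,a(x^j)_v\,\|Z_u-Z_v\|^2.$$
This function is continuous. It is odd in $x^i$ and in $x^j$, and even in the other variables.

We find a common zero by the standard argument for products of spheres (see Fadell & Husseini, 1988). The functions form a section of the bundle $\bigoplus_{i<j}\gamma_i\otimes\gamma_j$ over $\prod_{i=1}^k\mathbb{RP}^{i-1}$, where $\gamma_i$ is the tautological line bundle of the $i$th factor. The mod 2 cohomology ring of the base is $\mathbb F_2[t_1,\dots,t_k]/(t_1,t_2^2,\dots,t_k^k)$. By the Vandermonde identity, the top Stiefel–Whitney class of the bundle is
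$$\prod_{i<j}(t_i+t_j)=\sum_{\sigma\in S_k}\prod_it_i^{\sigma(i)-1}=\prod_it_i^{i-1}\ne0.$$
Hence the section has a zero. There $f_1,\dots,f_k$ are nonzero and mutually orthogonal, so $p\ge k$. ∎

## C Proof of Lemma 3.6

Write $Y(k)=\mathcal P_b(k)^r$. We regard $Y(k)$ as a closed subset of $Y(k+1)$ by padding with zeros. Let $S(k)\subset Y(k)$ consist of the tuples of total trace 1. These sets are compact and semialgebraic, so the pairs they form can be triangulated (Bochnak et al., 1998, Sec. 9.2).

**Step 1: $H_j(S(n),S(k);\mathbb Z)=0$ for $1\le k\le n$ and $j<c+k$.**

Fix a field. For a locally compact semialgebraic set $T$, let $\mathrm{ord}(T)$ be the least degree in which its compactly supported cohomology $H_c^*(T)$ is nonzero, or $\infty$ if there is none. We use three standard facts:

- The order of $\mathbb R^k$ is $k$, and that of a closed half-space is $\infty$.
- Orders add under products.
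- The order of a set with a finite closed filtration is at least the least order of its strata.

Let $b\ge1$. A matrix in $\mathcal P_b(k+1)\setminus\mathcal P_b(k)$ has a positive last diagonal entry. One step of Cholesky factorization writes it uniquely as $ww^T+B'$, with $w\in\mathbb R^k\times(0,\infty)$ and $B'\in\mathcal P_{b-1}(k)$. Hence
$$\mathcal D_b(k):=\mathcal P_b(k+1)\setminus\mathcal P_b(k)\ \cong\ \mathbb R^{k+1}\times\mathcal P_{b-1}(k).$$

Put $\beta_b=b(b+3)/2$, so that $\beta_b=\beta_{b-1}+b+1$. We show by induction on $b$ that $\mathrm{ord}\,\mathcal P_b(k)\ge\beta_b$ for all $k\ge1$. For $b=0$ the set is a point. For $b\ge1$, the induction hypothesis gives
$$\mathrm{ord}\,\mathcal D_b(k)\ge\beta_b+k-b\qquad(k\ge1).\tag{4}$$
If $k\le b$, then $\mathcal P_b(k)$ is the full PSD cone, which is homeomorphic to a closed half-space. If $k>b$, it is filtered with strata $\mathcal P_b(b),\mathcal D_b(b),\dots,\mathcal D_b(k-1)$, each of order at least $\beta_b$. This completes the induction.

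Now stratify $Y(k+1)\setminus Y(k)$ by the first component that lies outside $\mathcal P_b(k)$. The strata are
$$\mathcal P_b(k)^i\times\mathcal D_b(k)\times\mathcal P_b(k+1)^{r-1-i},\qquad0\le i<r.$$
By Eq. 4, each has order at least $r\beta_b+k-b=c+k+1$. Since
$$Y(k+1)\setminus Y(k)\cong\mathbb R\times\big(S(k+1)\setminus S(k)\big),$$
we obtain $H^j(S(k+1),S(k))=H_c^j(S(k+1)\setminus S(k))=0$ for $j<c+k$. This holds over every field, so the integral homology vanishes in the same range. The exact sequences of the triples in $S(k)\subset S(k+1)\subset\dots\subset S(n)$ finish the step.

**Step 2: $\tilde H_j(U(L);\mathbb Z)=0$ for $j<c$.**

For a subspace $F\subseteq\mathbb R^n$, let $\Omega_F$ be the open set of tuples in $Y(n)$ that do not annihilate all of $F$. Write $\Omega=\Omega_{\mathbb R^n}=Y(n)\setminus\{0\}$. Note that $\Omega_F\cup\Omega_{F'}=\Omega_{F+F'}$.

Let $F\ne0$, and let $T_t$ be the identity on $F$ and multiplication by $t\in[0,1]$ on $F^\perp$. A PSD matrix annihilates $F$ exactly when its quadratic form vanishes on $F$. So the maps $B_i\mapsto T_tB_iT_t$ deformation retract $\Omega_F$ onto the nonzero tuples with range in $F$. By Step 1,
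$$H_j(\Omega,\Omega_F)=0\quad\text{for }j<c+\dim F.\tag{5}$$

We now use deletion and restriction, as for hyperplane arrangements. For any subspace $F$ and finite set $J\subset\mathbb R^n\setminus F$, put
$$\Omega(F,J)=\bigcap_{v\in J}\Omega_{F+\mathbb Rv},\qquad\Omega(F,\emptyset)=\Omega.$$
We claim that
$$H_j(\Omega,\Omega(F,J))=0\quad\text{for }j\le c+\dim F.\tag{6}$$

We induct on $|J|$, for all $F$ at once. The empty case is trivial. Write $J=J'\cup\{v\}$ with $v\notin J'$, and let $F'=F+\mathbb Rv$. If $J'$ meets $F'$, then $\Omega(F,J)=\Omega(F,J')$ and we are done. Otherwise, the open sets $\Omega(F,J')$ and $\Omega_{F'}$ have intersection $\Omega(F,J)$ and union $\Omega(F',J')$. The relative Mayer–Vietoris sequence contains
$$H_{j+1}(\Omega,\Omega(F',J'))\to H_j(\Omega,\Omega(F,J))\to H_j(\Omega,\Omega(F,J'))\oplus H_j(\Omega,\Omega_{F'}).$$
For $j\le c+\dim F$, the outer groups vanish by induction and Eq. 5. This proves Eq. 6.

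If $F$ is a line, then $\Omega_F$ retracts onto $[0,\infty)^r\setminus\{0\}$, which is contractible. So Eq. 5 gives $\tilde H_j(\Omega)=0$ for $j\le c$. Eq. 6 with $F=0$ gives $H_j(\Omega,U(L))=0$ for $j\le c$. The exact sequence of this pair finishes the step.

**Step 3: $U(L)$ is simply connected.**

We follow the argument of Armstrong (1982). Let $G=\mathrm O(b)^r$ and
$$\tilde U=\{M\in\mathbb R^{n\times p}:\ v^TM\ne0\text{ for all }v\in L\}.$$
This is the complement of finitely many subspaces of codimension $p\ge3$, so it is simply connected. Split $M$ into blocks $M_i$ of $b$ columns. The map $M\mapsto(M_iM_i^T)_i$ identifies $\tilde U/G$ with $U(L)$.

Fix $M_0\in\tilde U$. For $Q\in G$, a path from $M_0$ to $M_0Q$ projects to a loop. Its class $[Q]$ does not depend on the path, and $[QQ']=[Q'][Q]$. Paths lift along the orbit map of a compact Lie group (Bredon, 1972, Theorem II.6.2), so every element of the fundamental group has the form $[Q]$.

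If $Q$ fixes a point of $\tilde U$, then $[Q]$ is trivial. To see this, follow a path from $M_0$ to the fixed point, and then follow the $Q$-translate of that path backwards.

The group $G$ is generated by hyperplane reflections of $\mathbb R^p$. Each of them fixes $gw^T\in\tilde U$, where $w\ne0$ lies in its hyperplane and $g$ is orthogonal to no vector of $L$. Hence the fundamental group is trivial.

The lemma follows from Steps 2 and 3 and the Hurewicz theorem. ∎

## D Proof of Lemma 3.7

We choose finite open covers $\mathcal V_0,\dots,\mathcal V_m$ of $X$ in turn. Once $\mathcal V_0,\dots,\mathcal V_j$ are chosen, define a complex $\mathcal K_j(x)$ for each $x\in X$. Its vertices are the pairs $(i,V)$ with $i\le j$, $V\in\mathcal V_i$ and $x\in\overline V$. Its simplices are the sets of vertices with distinct indices $i$. This complex has dimension at most $j$, and $\mathcal K_j(x')\subseteq\mathcal K_j(x)$ for all $x'$ near $x$. Put $\mathcal K_j=\bigcup_x\mathcal K_j(x)$.

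Along with the covers, we build continuous maps $f_j:\mathcal K_j\to Y$ such that $f_j(\mathcal K_j(x))\subseteq U_x$ for all $x$. We start from the empty complex at $j=-1$.

Suppose that $f_{j-1}$ is given, with $j\le m$. Since $U_x$ is $(m-1)$-connected, the restriction of $f_{j-1}$ to $\mathcal K_{j-1}(x)$ extends to a map from the cone over this complex into $U_x$. The image is compact and $\mathcal U$ is open. So $x$ has an open neighbourhood $V_x$ such that, for all $x'\in\overline{V_x}$, the image lies in $U_{x'}$ and $\mathcal K_{j-1}(x')\subseteq\mathcal K_{j-1}(x)$.

Let $\mathcal V_j$ be a finite subcover of $\{V_x\}$. Each new simplex of $\mathcal K_j$ joins a single vertex $(j,V_x)$ to a possibly empty simplex of $\mathcal K_{j-1}(x)$. Define $f_j$ on it by the cone map chosen for $x$. This map has the required property.

Finally, triangulate $X$ so finely that each open vertex star lies in a member of every $\mathcal V_j$. After a barycentric subdivision, the vertices can be coloured $0,\dots,m$ so that adjacent vertices have different colours. Send each vertex of colour $j$ to a pair $(j,V)$ such that $V$ contains its star, and extend linearly. This gives a continuous $g:X\to\mathcal K_m$ with $g(x)\in\mathcal K_m(x)$. Take $f=f_m\circ g$. ∎

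## E Proof of Theorem 3.8

Let $d$ be any metric on $[N]$. Constants in $O(\cdot)$ depend only on $N$, $b$ and $r$.

**Reducing the number of parameters.** Let $\rho(u,v)$ be the minimum, over all node sequences from $u$ to $v$, of the largest $d$-length of a step. This is an ultrametric with $d/(N-1)\le\rho\le d$. View $\rho$ as a symmetric matrix with columns $\rho_u$. Then
$$\rho(u,v)\le\|\rho_u-\rho_v\|\le\sqrt N\,\rho(u,v).\tag{7}$$
Let $\nu(\rho)$ be the tuple of unit vectors $(\rho_u-\rho_v)/\|\rho_u-\rho_v\|$, indexed by $u<v$. It does not change when $\rho$ is rescaled.

An ultrametric takes at most $N-1$ nonzero values. So the ultrametrics of diameter 1 form a semialgebraic set of dimension at most $N-2$. Let $X$ be the closure of its image under $\nu$. Semialgebraic maps and closures do not increase dimension, and compact semialgebraic sets can be triangulated (Bochnak et al., 1998, Secs. 2.8 and 9.2). Hence $X$ is homeomorphic to a compact polyhedron of dimension at most $N-2$.

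**Choosing the projection.** For $x=(x_{uv})\in X$, let $U_x=U(\{x_{uv}:u<v\})\subseteq\mathcal P_b(N)^r$. These sets are the fibres of an open subset of $X\times\mathcal P_b(N)^r$. Eq. 3 says that $N-2\le c$. By Lemmas 3.6 and 3.7, there are continuous maps $B_1,\dots,B_r:X\to\mathcal P_b(N)$ with $(B_i(x))_i\in U_x$. By compactness, there is $\gamma>0$ such that
$$\gamma\le\Big(\sum_i\|B_i(x)x_{uv}\|^2\Big)^{1/2}\le\gamma^{-1}\quad\text{for all }x\in X\text{ and }u<v.\tag{8}$$

We may take the $B_i$ to be Lipschitz. For a symmetric matrix $B$, let $\lambda_{b+1}(B)$ be its $(b+1)$th largest eigenvalue, and let $(\cdot)_+$ be the projection onto the PSD cone. The map
$$B\mapsto\big(B-\max\{\lambda_{b+1}(B),0\}\,I\big)_+$$
is a Lipschitz retraction onto $\mathcal P_b(N)$. Approximate each $B_i$ uniformly on $X$ by a polynomial map into the symmetric matrices, and apply this retraction. If the approximation is close enough, Eq. 8 persists with $\gamma$ halved.

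**The encoding.** Put $M_i=\rho\,B_i(\nu(\rho))$, an $N\times N$ matrix of rank at most $b$. Write $M_i=Z^{(i)}W_i^T$, where $Z^{(i)},W_i\in\mathbb R^{N\times b}$ and $W_i$ has orthonormal columns. Set $Z=(Z^{(1)},\dots,Z^{(r)})$. Then
$$\|Z_u-Z_v\|^2=\sum_i\|B_i(\nu(\rho))(\rho_u-\rho_v)\|^2.$$
By Eqs. 7 and 8, $Z$ is faithful, with distortion at most $N^{3/2}\gamma^{-2}$.

**Stability.** Suppose that $e^{-\epsilon}d\le d'\le e^\epsilon d$ with $\epsilon\le1$, and use primes for the objects built from $d'$. The same inequalities hold between $\rho$ and $\rho'$.

Fix $u\ne v$ and consider coordinate $w$ of $\rho_u-\rho_v$ and of $\rho'_u-\rho'_v$. If $\rho(u,w)>\rho(u,v)$ and $\rho'(u,w)>\rho'(u,v)$, both coordinates are zero by the ultrametric inequality. Otherwise, $\rho(u,w)$ and $\rho(v,w)$ are at most $e^{2\epsilon}\rho(u,v)$, so the two coordinates differ by $O(\epsilon)\rho(u,v)$.

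With Eq. 7, this gives $\|\nu(\rho)-\nu(\rho')\|=O(\epsilon)$. Since the $B_i$ are bounded and Lipschitz,
$$\|M_i-M_i'\|_{\mathrm F}=O(\epsilon)\,\mathrm{diam}(d).$$

Finally, $W_i'^TW_i$ has operator norm at most 1. Hence $\mathrm{tr}(M_i^TM_i')\le\|Z^{(i)T}Z'^{(i)}\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Therefore
$$\min_{Q\in\mathrm O(b)}\|Z^{(i)}-Z'^{(i)}Q\|_{\mathrm F}^2=\|M_i\|_{\mathrm F}^2+\|M_i'\|_{\mathrm F}^2-2\|Z^{(i)T}Z'^{(i)}\|_*\le\|M_i-M_i'\|_{\mathrm F}^2.$$
Summing over the $r$ blocks gives Eq. 1. ∎
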